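# Nonparametric Active Learning: When Better Labels Make Learning Harder

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article studies how the label complexity of active learning changes when the labeler becomes more accurate, assuming a Hölder smooth regression function, Tsybakov's noise condition and the strong density condition. It determines the minimax label complexity, up to logarithmic factors, for three sources of labels: the majority vote of $k$ annotators (for every odd $k$, and $k=\infty$), a labeler who corrects an arbitrary subset of the noisy labels, and a noisy labeler together with an infallible expert. The label complexity is not monotone in label quality. Noise-free labels can require polynomially more requests than noisy ones, and the best committee can be finite even when annotators are free. Already for Lipschitz regression functions in the plane, a learner with access to the expert gains polynomially by also buying noisy labels at the same price.

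**AMS 2000 subject classifications:** Primary 62L05, 68Q32, 62H30; secondary 62C20, 62G08.

**Keywords and phrases:** active learning, sequential design, Hölder class, Tsybakov noise, majority vote, monotone adversary, minimax rates.

## 1. Introduction

In pool-based active learning, an algorithm sees a large unlabeled sample and chooses, one at a time, the points whose labels it will pay for. The labels are typically noisy, and a standard remedy is to simulate a noise-free labeler by voting. Hanneke's TicToc method [6] does this for smooth regression functions. A subroutine GetSeed proposes a point, and a sequential test on the labels of its neighbors recovers the optimal classification there. In the general recipe of [6], GetSeed is an active learner designed for noise-free answers.

The version of GetSeed that attains the minimax rate departs from this recipe in one detail. It also reads how decisive each vote was, and it stops exploring around points where the vote was lopsided. This would be a mistake if the labeler were better than expected. When the test ends with unanimous labels, that subroutine excludes a ball whose radius does not shrink with the target accuracy. With a labeler who never errs, it excludes such balls even next to the decision boundary.

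It is natural to ask whether this is a defect of one algorithm or a feature of the problem. *Can an active learner need the noise?*

We show that it can, and we determine when. Under a smoothness assumption, a small island of one class is surrounded by a much larger region in which the labels are unusually noisy. A learner can follow the noise to the island. Cleaning the labels makes each answer more reliable, but it also erases this trail, and the island must then be found by blind search. We balance these two effects for committees of every size, for arbitrary corrections, and for every split of a budget between noisy and noise-free labels. One algorithm gives all of the upper bounds, and one family of distributions gives all of the lower bounds.

## 2. Main Results

Let $P$ be a distribution on $\mathbb{R}^d\times\{-1,1\}$, with marginal $P_X$, regression function $\eta(x)=\mathbb{E}[Y|X=x]$ and optimal classifier $f^\star=\operatorname{sign}(\eta)$. The excess risk of a classifier $f$ is
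$$\mathcal{E}(f)=\int |\eta|\,\mathbb{1}[f\neq f^\star]\,dP_X .$$
As in [1, 6], for $\xi=(\beta,L,\mu_{\min},c_0,r_0,a,\alpha)$ with $\beta,\mu_{\min},c_0,r_0\in(0,1]$, $L,a\ge1$ and $\alpha\in(0,1)$, let $\mathcal{P}(\xi)$ be the set of $P$ satisfying the following conditions.

**Hölder smoothness assumption** For all $x,x'\in\mathbb{R}^d$, $|\eta(x)-\eta(x')|\le L\|x-x'\|^\beta$.

**Strong density assumption** $P_X$ has a density with respect to Lebesgue measure $\lambda$, which is at least $\mu_{\min}$ on the set $\Omega$ where it is positive (the *support*). Moreover, $\lambda(\Omega\cap \mathrm{B}(x,\rho))\ge c_0\lambda(\mathrm{B}(x,\rho))$ for all $x\in\Omega$ and $\rho\le r_0$.

**Tsybakov's noise assumption** For all $v>0$, $P_X(|\eta|\le v)\le a^{\frac1{1-\alpha}}v^{\frac{\alpha}{1-\alpha}}$.

The data $(X_1,Y_1),\ldots,(X_u,Y_u)$ are i.i.d. from $P$. The learner sees the pool $X_1,\ldots,X_u$ and sequentially requests answers at indices of its choice. The objective is always the excess risk under $P$. Only the source of the answers varies.

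- For odd $k$, a **$k$-committee** answers with the majority of $k$ conditionally independent copies of $Y_i$ given $X_i$. This counts as *one* request. The case $k=1$ gives the usual *raw* labels. The case $k=\infty$ is the *expert*, who answers $f^\star(X_i)$.
- A **correcting labeler** answers either $Y_i$ or $f^\star(X_i)$. Its choice may depend on $P$, all of the data and the previous requests.
- With **two labelers**, each request may be for a raw label or for the expert's answer.

Each labeler has a single answer per index. Let $\Lambda_k(\varepsilon)$, $\Lambda_{\mathrm{cor}}(\varepsilon)$ and $\Lambda_{1,\infty}(\varepsilon)$ be the respective label complexities. Each is the least $n$ such that some algorithm, with a finite pool and at most $n$ requests, achieves $\mathbb{E}\,\mathcal{E}(\hat f)\le\varepsilon$ for every $P\in\mathcal{P}(\xi)$ (and every correcting labeler, in the second case). Algorithms may be randomized, and may depend on $\xi$, $\varepsilon$ and $k$.

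Throughout, we write
$$\theta=\frac{\alpha}{1-\alpha},\qquad D=\frac d\beta,\qquad \omega=\frac{D}{1+D},\qquad \nu=\theta-(D-\theta)\omega,\qquad \gamma=\varepsilon^{1-\alpha},$$
and we assume $\theta\le D$, as in [6]. Since $\varepsilon=\gamma^{1+\theta}$,
$$\gamma^{\nu}\varepsilon^{-\omega}=\gamma^{\theta-D}. \tag{1}$$
In this notation, the known rate for raw labels [6, 10, 11] is
$$\Lambda_1(\varepsilon)=\tilde\Theta\big(\gamma^{\theta-D-2}\big). \tag{2}$$
Informally, there are $\gamma^{\theta-D}$ cells whose sign is in doubt, and each costs $\gamma^{-2}$ labels. The quantity $\varepsilon^{-\omega}$ will be the cost of a blind search for one island.

Asymptotic notation refers to $\varepsilon\to0$, with constants depending only on $\xi$ and $d$. A tilde hides powers of $\log(1/\varepsilon)$. Our upper bounds hold for every $\xi$. The lower bounds require $\xi$ to be *nondegenerate*, meaning that $c_0$ is at most a constant depending on $d$, and $a$ is at least a constant depending on $d,\beta,\alpha$. We assume this in the following three theorems.

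**Theorem 1.** *Uniformly over $k\in\{1,3,5,\ldots\}\cup\{\infty\}$,*
$$\Lambda_k(\varepsilon)=\tilde\Theta\left(\gamma^{\theta-D}\Big(1+\frac1{k\gamma^2}\Big)+\min\big\{k^{D/2},\varepsilon^{-\omega}\big\}\right).$$
*If $\nu\ne0$, then $\Lambda_\infty(\varepsilon)=\Theta(\gamma^{\theta-D}+\varepsilon^{-\omega})$, without logarithmic factors.*

**Theorem 2.** $\Lambda_{\mathrm{cor}}(\varepsilon)=\tilde\Theta\big(\gamma^{\theta-D-2}+\varepsilon^{-\omega}\big)$.

**Theorem 3.** *There are constants $c,C>0$ such that, for all small $\varepsilon$ and every $s\in[C\gamma,1]$,*

- *$\tilde O(s^{\theta-D-2})$ raw labels together with $\tilde O(\gamma^{\theta-D}+s^{\nu}\varepsilon^{-\omega})$ expert answers suffice for expected excess risk $\varepsilon$;*
- *$c\,s^{\theta-D-2}$ raw labels together with $c\,(\gamma^{\theta-D}+s^{\nu}\varepsilon^{-\omega})$ expert answers do not.*

*Consequently,*
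$$\Lambda_{1,\infty}(\varepsilon)=\tilde\Theta\left(\gamma^{\theta-D}+\varepsilon^{-\frac{D(2+D-\theta)}{2+3D+\theta D}}\right).$$

The $\tilde O$ bounds are attained with a pool of size $\tilde O(\gamma^{-2-D})$, the size used in [6]. The lower bounds hold for every pool size and lose no logarithmic factors. When $\theta\beta\le1$, they hold even if $P_X$ is known to be uniform on $[0,1]^d$.

Comparing exponents gives the following consequences.

*Perfect labels can be worse than noisy ones.* $\Lambda_\infty$ is polynomially larger than $\Lambda_1$ exactly when
$$\theta>\frac{D^2+2D+2}{2D+1}, \tag{3}$$
a nonempty range whenever $D>2$. In this range, no method attaining (2) can remain valid when its labels are corrected. Outside it, Theorem 2 attains (2) by a method that uses only the signs returned by the sequential tests.

*The best committee can be finite.* A committee of size $k\asymp\gamma^{-2(2+D-\theta)/(2+D)}$ needs $\tilde\Theta(\gamma^{-D(2+D-\theta)/(2+D)})$ requests. This is polynomially smaller than both $\Lambda_1$ and $\Lambda_\infty$ exactly when $\theta>D(D+2)/(2D+3)$, a nonempty range for every $D$.

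*Noisy labels can be worth the price of perfect ones.* $\Lambda_{1,\infty}$ is polynomially smaller than both $\Lambda_1$ and $\Lambda_\infty$ exactly when $\nu>0$, that is, when $\theta>D^2/(2D+1)$.

The table gives the exponent of $1/\varepsilon$ in three cases, each of which is realized with a uniform marginal.

| $(d,\beta,\alpha)$ | raw | expert | best committee | correcting | two labelers |
|---|---|---|---|---|---|
| $(1,\,1,\,1/2)$ | $1$ | $1/2$ | $1/3$ | $1$ | $1/3$ |
| $(2,\,1,\,1/2)$ | $3/2$ | $2/3$ | $2/3$ | $3/2$ | $3/5$ |
| $(1,\,1/3,\,3/4)$ | $1/2$ | $3/4$ | $3/10$ | $3/4$ | $3/10$ |

## 3. Relation to Prior Work

Audibert and Tsybakov [1] found the passive rates for $\mathcal{P}(\xi)$. Minsker [11] proved the lower bound in (2), and a matching upper bound under an additional assumption. Hanneke [6] and Locatelli, Carpentier and Kpotufe [10] removed that assumption. These works concern raw labels, the case $k=1$ of Theorem 1. Our Margin subroutine is essentially the cell test of [10], rescaled for committees.

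Hanneke also remarks that uniformly random seeds, which ignore how decisive the votes are, attain (2) for $\alpha<2/3$ and cost $\tilde\Theta(\gamma^{-D})$ for $\alpha>2/3$. In the latter range, the sign-only method of Theorem 2 is polynomially better than this unless $\theta=D$. Thus the point at which signs cease to suffice is (3), rather than $\alpha=2/3$.

The simulation of noise-free answers by repeated requests goes back to Kääriäinen [8], and was developed by Hanneke and Yang [7]. For VC classes under Tsybakov noise, as in [7], the noise-free distributions belong to the model, so the expert is never worse than raw labels in the minimax sense. Here, removing the noise takes the distribution out of the Hölder class.

Our Unanimity subroutine, which splits a cell when the answers in it disagree, follows the PLAL procedure of Urner, Wulff and Ben-David [13] for deterministic labels. Castro, Willett and Nowak [2] use a related coarse-to-fine search for boundaries. The cost of finding a small hidden region is a classical obstacle in active learning [4].

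The closest work in spirit is that of Cheng, Asi and Duchi [3]. In passive estimation of a generalized linear model, they show that majority votes are less efficient than the individual votes. They also find that, for large margin exponents, the asymptotic variance of the majority-vote estimator grows with the committee size. Their results concern constants in parametric limit laws, whereas ours concern minimax exponents. In a Hölder class the effect also depends on active sampling, since a local majority vote among neighbors with the same optimal label can only gain from corrections.

Yan, Chaudhuri and Javidi [14] exploit abstentions that become more frequent near the boundary, a signal analogous to the one used here. Zhang and Chaudhuri [15] combine a weak and a strong labeler, but the weak one is useful there because it is cheaper. The correcting labeler is a monotone adversary in the sense of semirandom models [5]. Such adversaries are known to shift the threshold for community detection [12], and to defeat optimal passive learners by inserting correctly labeled points [9].

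We are not aware of earlier minimax rates over $\mathcal{P}(\xi)$ for any of the improved labelers above. We do not address adaptation to $\xi$, smoothness $\beta>1$, or the remaining logarithmic factors.

## 4. Active Learning with Unanimity and Margin Tests

A *cube of level $j$* is a half-open dyadic cube $Q$ of side $2^{-j}$. Let $Q^+$ be the concentric closed cube of three times the side. Put $t_j=2^{-j\beta}$ and $K=L(3\sqrt d)^\beta$, so that $\eta$ oscillates by at most $Kt_j$ on $Q^+$.

Fix $\varepsilon\le1/3$, let $\ell=\ln(1/\varepsilon)$, and let $J$ be the least integer with $t_J\le\gamma$. Thus $J=O(\ell)$, and $t_j>\gamma$ for $j<J$. Let $A\ge1$ be a large constant. A *schedule* designates each $j<J$ as a unanimity level or a margin level.

> **Algorithm: Refine**
> 1. Activate every cube of level $0$.
> 2. For $j=0,\ldots,J-1$ and each active cube $Q$ of level $j$, run Unanimity$(Q)$ or Margin$(Q)$, according to the schedule. If it returns a sign, set $\hat f$ to that sign on $Q$. If it returns "split", activate the $2^d$ children of $Q$.
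> 3. Set $\hat f=1$ on the active cubes of level $J$, and return $\hat f$.

Only finitely many cubes have a pool point in $Q^+$, and the others receive the label $1$ without any requests. If a request would exceed the budget, the algorithm halts and returns the constant $1$.

### 4.1. The Unanimity Subroutine

> **Subroutine: Unanimity$(Q)$**, for $Q$ of level $j$
> 1. For each $i\le w_j$ with $X_i\in Q^+$, obtain a sign $\hat Y_i$, reusing it if it was obtained before.
> 2. If both signs occur, return "split". Otherwise return the common sign, or $1$ if there is no such $i$.

The default number of seeds is
$$w_j^\circ=\left\lceil\big(t_j^{\theta-D}/\varepsilon\big)^{\omega}\right\rceil\le\lceil\gamma^{-D}\rceil .$$

For a committee or the expert, $\hat Y_i$ is the answer at index $i$. For a correcting labeler, we use the following form of TicToc [6]. Request answers at the pool points in order of their distance from $X_i$, and let $S_r$ be the sum of the first $r$ answers. Stop as soon as $|S_r|>\sqrt{A\ell r}$ or $r=\kappa$, where $\kappa=\lfloor16A\ell/\gamma^2\rfloor+1$. Then set $\hat Y_i=\operatorname{sign}(S_r)$.

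### 4.2. The Margin Subroutine

This subroutine uses a committee of finite size $k$. Let $r_j=\lceil A\ell/(kt_j^2)\rceil$.

> **Subroutine: Margin$(Q)$**, for $Q$ of level $j$
> 1. If $Q^+$ contains fewer than $r_j$ pool points, return $1$.
> 2. Request answers at the first $r_j$ of them, and let $\bar Y_Q$ be their average.
> 3. If $|\bar Y_Q|>2K\sqrt k\,t_j$, return $\operatorname{sign}(\bar Y_Q)$. Otherwise return "split".

### 4.3. Specification of the Schedules

**(a) A $k$-committee.** Let $\tau=\sqrt{A\ell/k}$. Levels with $t_j\ge\tau$ are unanimity levels, with $w_j=\min\{w_j^\circ,\lceil A\ell k^{D/2}\rceil\}$. The finer levels are margin levels. For $k=\infty$, all levels are unanimity levels and $w_j=w_j^\circ$.

**(b) A correcting labeler.** All levels are unanimity levels, using TicToc and $w_j=w_j^\circ$.

**(c) Two labelers, with parameter $s\in[\gamma,1]$.** Levels with $t_j>s$ are margin levels, using raw labels. The finer levels are unanimity levels, using the expert and $w_j=w_j^\circ$.

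The two tests appear in opposite orders in (a) and (c). A committee reveals the size of $\eta$ only where $\eta$ is small, while raw labels reveal it cheaply only at coarse scales.

## 5. Analysis

We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations up to constants depending only on $\xi$ and $d$. The main results follow from the next two theorems.

**Theorem 4.** *For a sufficiently large constant $A$ and a suitable pool size $u\asymp\ell\gamma^{-2-D}$, Refine satisfies $\mathbb{E}\,\mathcal{E}(\hat f)\lesssim\ell^{1+\theta}\varepsilon$ for all $P\in\mathcal{P}(\xi)$, with the following budgets:*

- *in schedule (a), $\tilde O\big(\gamma^{\theta-D}(1+1/(k\gamma^2))+\min\{k^{D/2},\varepsilon^{-\omega}\}\big)$ requests;*
- *in schedule (b), $\tilde O(\gamma^{\theta-D-2}+\varepsilon^{-\omega})$ requests;*
- *in schedule (c), $\tilde O(s^{\theta-D-2})$ raw labels and $\tilde O(\gamma^{\theta-D}+s^\nu\varepsilon^{-\omega})$ expert answers.*

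*For $k=\infty$ and $\nu\neq0$, another choice of $w_j$ and $u$ gives $\mathbb{E}\,\mathcal{E}(\hat f)\lesssim\varepsilon$ with $O(\gamma^{\theta-D}+\varepsilon^{-\omega})$ requests.*

**Theorem 5.** *For nondegenerate $\xi$, there is $c>0$ with the following property. Let $s=t_j$ and $t=t_{j'}$, where $j\ge0$ and $j'\ge j+2$. Suppose an algorithm makes at most $n_1$ requests to a $k$-committee ($k<\infty$), and at most $n_2$ requests to a separate $k'$-committee ($k'\le\infty$) whose answers are independent of the first given the pool. If*
$$n_1\le \frac{c\,s^{\theta-D-2}}{k}\qquad\text{and}\qquad n_2\le c\max\left\{s^{\theta-D},\ \frac{s^\theta}{t^D+(k')^{-D/2}}\right\},$$
*then $\mathbb{E}\,\mathcal{E}(\hat f)\ge c\,s^{\theta-D}t^{1+D}$ for some $P\in\mathcal{P}(\xi)$.*

*Proof of Theorems 1–3.* For the upper bounds, apply Theorem 4 with $\varepsilon/\ell^{2+\theta}$ in place of $\varepsilon$. For the bound without logarithms, use a small constant multiple of $\varepsilon$ instead.

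For the lower bounds, we use three choices of scales in Theorem 5. In each, $C_1$ is a constant large enough that $c\,s^{\theta-D}t^{1+D}>\varepsilon$. Rounding to the sequence $(t_j)$ changes a scale by a factor of at most $2$.

1. Take $s$ about $C_1\gamma$, and $j'=j+2$. Small constant multiples of $\gamma^{\theta-D-2}/k$ and $\gamma^{\theta-D}$ are then insufficient values of $n_1$ and $n_2$.
2. Take $s=1$, and $t$ about $C_1\varepsilon^{1/(1+D)}$. A small multiple of $\min\{(k')^{D/2},\varepsilon^{-\omega}\}$ is then an insufficient value of $n_2$, with $n_1=0$.
3. Take any $s\in[C\gamma,1]$, and $t$ about $C_1(\varepsilon s^{D-\theta})^{1/(1+D)}$. The ratio $t/s$ is about $C_1(\gamma/s)^{(1+\theta)/(1+D)}$, so $j'\ge j+2$ if $C$ is large. Small multiples of $s^{\theta-D-2}/k$ and of $s^\theta t^{-D}\asymp s^\nu\varepsilon^{-\omega}$ are then insufficient.

Choices 1 and 2, with one of $n_1,n_2$ set to zero, give Theorem 1. Theorem 2 follows because a correcting labeler may correct nothing or everything, so that $\Lambda_{\mathrm{cor}}\ge\max\{\Lambda_1,\Lambda_\infty\}$. Choices 1 and 3, with $k=1$ and $k'=\infty$, give the trade-off in Theorem 3.

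Finally, the equation $s^{\theta-D-2}=s^\nu\varepsilon^{-\omega}$ is solved by $s_*=\gamma^{(1+\theta)\omega/(2+(1+\theta)\omega)}$, which exceeds $C\gamma$ for small $\varepsilon$. The common value is $\varepsilon^{-D(2+D-\theta)/(2+3D+\theta D)}$. The upper bound on $\Lambda_{1,\infty}$ follows by taking $s=s_*$, and the lower bound by taking both $s=s_*$ and $s=C\gamma$. □

We will use some properties of the mean $\psi_k(v)$ of the majority of $k$ independent signs with mean $v$. For finite $k$, this function is odd and strictly increasing, with
$$\psi_k'(v)=k\binom{k-1}{(k-1)/2}2^{1-k}(1-v^2)^{(k-1)/2}.$$
The factor $\binom{k-1}{(k-1)/2}2^{1-k}$ lies between $1/(2\sqrt k)$ and $1/\sqrt k$. Together with Hoeffding's inequality, this gives, for $v\in[0,1]$,
$$\psi_k(v)\le\sqrt k\,v,\qquad \psi_k(v)\ge\tfrac14\sqrt k\,v\ \text{ if } v\le k^{-1/2},\qquad \tfrac12(1-\psi_k(v))\le e^{-kv^2/2}. \tag{4}$$
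We set $\psi_\infty=\operatorname{sign}$.

### 5.1. Proof of Theorem 4

Fix $P\in\mathcal{P}(\xi)$. Until the last step of the proof, we analyze Refine without a budget.

**Lemma 6.** *For $x\in\Omega$ and $\rho\le1$, $P_X(\mathrm{B}(x,\rho))\gtrsim\rho^d$. For $v\ge t_j$, the number of cubes $Q$ of level $j$ such that $Q^+$ meets $\Omega\cap\{|\eta|\le v\}$ is $\lesssim v^\theta t_j^{-D}$.*

*Proof.* For the first claim, apply the strong density assumption to $\mathrm{B}(x,r_0\rho)$.

For the second, choose for each such $Q$ a point $x\in Q^+\cap\Omega$ with $|\eta(x)|\le v$. The ball $\mathrm{B}(x,2^{-j})$ has mass $\gtrsim t_j^D$. It lies in $\{|\eta|\le(1+L)v\}$, a set of mass $\lesssim v^\theta$. It also lies in the cube concentric with $Q$ of five times the side, so no point belongs to more than $6^d$ of these balls. □

In particular, taking $v=1$, only $O(\gamma^{-D})$ cubes of levels $j<J$ have $Q^+\cap\Omega\ne\emptyset$.

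**Lemma 7.** *If $A$, and then $u/(\ell\gamma^{-2-D})$, are sufficiently large constants, there is an event $G$ of probability at least $1-\varepsilon$ on which the pool lies in $\Omega$ and the following hold.*

1. *At each margin level $j$, every cube $Q$ meeting $\Omega$ has at least $r_j$ pool points in $Q^+$. Whenever $Q^+$ has at least $r_j$ pool points, $\bar Y_Q$ is within $K\sqrt k\,t_j$ of the average of $\psi_k(\eta(X_i))$ over the first $r_j$ of them.*
2. *In schedule (a), the answer is $f^\star(X_i)$ at every $i\le\lceil\gamma^{-D}\rceil$ with $|\eta(X_i)|\ge\tau$.*
3. *In schedule (b), for every $i\le\lceil\gamma^{-D}\rceil$ and any corrections, TicToc makes $\lesssim\ell/\max\{|\eta(X_i)|,\gamma\}^2$ requests. It returns $f^\star(X_i)$ if $|\eta(X_i)|\ge\gamma$.*

*Proof.* If $Q$ has level $j<J$ and meets $\Omega$, then $P_X(Q^+)\gtrsim\gamma^D$. The same bound holds for the ball of radius $(\gamma/(2L))^{1/\beta}$ about any $X_i\in\Omega$. Note that $r_j\le\kappa$. By the Chernoff bound, applied conditionally on $X_i$ in the second case, we may choose $u$ so that each of these sets contains at least $\kappa$ pool points, except with probability $\varepsilon^{A/2}$.

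Now condition on the pool. By Hoeffding's inequality, the deviation bound in claim 1 fails for a given cube with probability at most $2\varepsilon^{A/2}$. By (4), claim 2 fails for a given $i$ with probability at most $\varepsilon^{A/2}$. For given $i$ and $r\le\kappa$, the sum of the *raw* labels of the $r$ nearest neighbors of $X_i$ is within $\sqrt{A\ell r}$ of its mean, except with probability $2\varepsilon^{A/2}$. We have listed at most a constant times $\kappa\gamma^{-D}$ events, so a union bound gives $G$ when $A$ is large.

It remains to deduce claim 3. If $|\eta(X_i)|<\gamma$, the cut-off $\kappa$ gives the bound. Otherwise, let $v=|\eta(X_i)|$ and $\sigma=f^\star(X_i)$. The $\kappa$ nearest neighbors all satisfy $\sigma\eta\ge v/2$. In particular, their optimal label is $\sigma$, so corrections can only increase $\sigma S_r$. Hence
$$\sigma S_r\ge rv/2-\sqrt{A\ell r}\qquad\text{for all } r\le\kappa .$$
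The test therefore never crosses its threshold with the wrong sign, and it crosses with the right sign by time $\lfloor16A\ell/v^2\rfloor+1\le\kappa$. □

**Lemma 8.** *On $G$, Margin misclassifies no point of $\Omega$. Moreover, every active cube $Q$ of level $j\le J$ satisfies $\sup_{Q^+}|\eta|\lesssim\sqrt\ell\,t_j$. Unless the schedule is (a) and $j-1$ is a margin level, it satisfies the stronger bound*
$$\sup_{Q^+}|\eta|\le26Kt_j . \tag{5}$$
*In particular, (5) holds at every unanimity level.*

*Proof.* Suppose $Q$ has level $j$ and meets $\Omega$, and Margin returns $\sigma$. By Lemma 7, some $X_i\in Q^+$ has $\psi_k(\sigma\eta(X_i))>K\sqrt k\,t_j$. By (4), $\sigma\eta(X_i)>Kt_j$, so $\sigma\eta>0$ on $Q^+$. This proves the first claim.

Next, suppose a cube $Q$ of level $j<J$ has $\sup_{Q^+}|\eta|>13Kt_j$. Then $\sigma\eta>12Kt_j$ on $Q^+$ for some sign $\sigma$.

- At a unanimity level, Lemma 7 shows that all of the signs obtained in $Q^+$ equal $\sigma$. So $Q$ is not split.
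- At a margin level with $12Kt_j\le k^{-1/2}$, (4) gives $\psi_k(\sigma\eta)>3K\sqrt k\,t_j$ on $Q^+$. So again $Q$ is not split. For $k=1$, the condition $12Kt_j\le1$ is automatic here, since $|\eta|\le1$.

The enlargement of a child lies in that of its parent, and $t_{j-1}\le2t_j$. Also, (5) is trivial at level $0$. Thus (5) can fail only in schedule (a), when $j-1$ is a margin level with $12Kt_{j-1}>k^{-1/2}$.

In that case $\tau\lesssim\sqrt\ell\,t_j$. The ancestor of $Q$ at the first margin level satisfies (5), so $|\eta|\le26K\tau\lesssim\sqrt\ell\,t_j$ on $Q^+$. □

The unanimity test does make mistakes, since it can overlook an island. The next lemma shows that these mistakes are cheap: an overlooked island is likely to have small mass, and smoothness then forces $|\eta|$ to be small on it.

**Lemma 9.** *For a unanimity level $j$, let $\mathcal{E}_j$ be the contribution to $\mathcal{E}(\hat f)$ of the points with $|\eta|\ge2\gamma$ that receive their label at level $j$. Then*
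$$\mathbb{E}[\mathcal{E}_j\mathbb{1}_G]\lesssim t_j^{\theta-D}\,w_j^{-1/\omega}.$$
*In schedule (a), if $w_j\ge A\ell k^{D/2}$ and $A$ is large, then also $\mathbb{E}[\mathcal{E}_j]\le\varepsilon$.*

*Proof.* Let $V_i$ be the committee's answer in schedule (a), and let $V_i=f^\star(X_i)$ otherwise. The pairs $(X_i,V_i)$ are i.i.d., and $V_i=f^\star(X_i)$ with conditional probability at least $1/2$. On $G$, any sign $\hat Y_i$ obtained at a point with $|\eta(X_i)|\ge\gamma$ equals $V_i$.

Consider the nonrandom family of cubes of level $j$ that meet $\Omega$ and satisfy (5). It has $\lesssim t_j^{\theta-D}$ members by Lemma 6, and on $G$ it contains every active cube that meets $\Omega$. Fix a member $Q$ and a sign $\sigma$, and put
$$W=\{x\in Q^+:\sigma\eta(x)\ge\gamma\},\qquad p=P_X(W).$$
Suppose $x\in Q\cap\Omega$ has $v=\sigma\eta(x)\ge2\gamma$. Then $W$ contains the ball about $x$ of radius $\min\{2^{-j},(v/(2L))^{1/\beta}\}$. By (5), this radius is $\gtrsim v^{1/\beta}$, so Lemma 6 gives $v\lesssim p^{1/D}$. Labeling $Q$ with $-\sigma$ therefore contributes $\lesssim p^{1+1/D}=p^{1/\omega}$ to $\mathcal{E}_j$.

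On $G$, this label is assigned only if no $i\le w_j$ has both $X_i\in W$ and $V_i=\sigma$. That event has probability at most $e^{-w_jp/2}$. Since
$$\sup_{p\ge0}\,p^{1/\omega}e^{-w_jp/2}\lesssim w_j^{-1/\omega},$$
summing over $Q$ and $\sigma$ proves the first claim.

For the second, fix $x\in\Omega$, let $Q$ be its cube of level $j$, and let $\sigma=f^\star(x)$. Since $t_j\ge\tau\ge k^{-1/2}$, the ball about $x$ of radius $(2L\sqrt k)^{-1/\beta}$ lies in $Q^+$. This ball has mass $\gtrsim k^{-D/2}$, and $\sigma\eta\ge-1/(2\sqrt k)$ on it. By (4), the committee answers $\sigma$ there with probability at least $1/4$. So, for a constant $c'>0$ not depending on $A$, the point $x$ is mislabeled at level $j$ with probability at most $\exp(-c'w_jk^{-D/2})\le\varepsilon$. Integrating over $x$ completes the proof. □

*Proof of Theorem 4.* We first bound the risk on $G$. Points with $|\eta|<2\gamma$ contribute $\lesssim\gamma^{1+\theta}=\varepsilon$. By Lemma 8, margin levels contribute nothing, and the active cubes of level $J$ contribute $\lesssim(\sqrt\ell\,\gamma)^{1+\theta}$. By Lemma 9 and the choice of $w_j$, each of the $O(\ell)$ unanimity levels contributes $\lesssim\varepsilon$ in expectation. The total is $\lesssim\ell^{1+\theta}\varepsilon$.

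Next we count requests. On $G$, Lemmas 6 and 8 show that a margin level $j$ makes $\lesssim\ell^{\theta/2}t_j^{\theta-D}r_j$ requests. The sum over margin levels is $\tilde O(\gamma^{\theta-D}(1+1/(k\gamma^2)))$ in schedule (a), and $\tilde O(s^{\theta-D-2})$ in schedule (c).

For the unanimity levels, let $q(x)=1$ in schedules (a) and (c), and let $q(x)=\ell/\max\{|\eta(x)|,\gamma\}^2$ in schedule (b). By Lemma 7 and (5), on $G$ these levels make $\lesssim Z$ requests, where
$$Z=\sum_i q(X_i)\,\mathbb{1}\big[\,i\le w_j\text{ and }|\eta(X_i)|\le26Kt_j\text{ for some unanimity level }j\,\big].$$
The summands are independent and nonnegative. The Chernoff bound therefore gives $Z\lesssim\mathbb{E}Z+\ell\sup q$ with probability at least $1-\varepsilon$. The term $\ell\sup q$ is within each stated budget, since $\theta\le D$.

In schedules (a) and (c), $\mathbb{E}Z\lesssim\sum_jw_jt_j^\theta$, summed over the unanimity levels. If $\gamma\le t_j\le s$, then by (1),
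$$w_j^\circ t_j^\theta\lesssim t_j^\nu\varepsilon^{-\omega}\le\gamma^{\theta-D}+s^\nu\varepsilon^{-\omega}.$$
This gives the expert budget in (c). Taking $s=1$, and using also $w_j\lesssim\ell k^{D/2}$, gives the budget in (a).

In schedule (b), split the values of $|\eta|$ into $[0,\gamma]$ and $O(\ell)$ dyadic ranges. The noise assumption then gives
$$\mathbb{E}\big[q(X)\,\mathbb{1}[|\eta(X)|\le26Kt_j]\big]\lesssim\ell^2\big(t_j^{\theta-2}+\gamma^{\theta-2}\big).$$
By (1) and the bound $w_j^\circ\lesssim\gamma^{-D}$,
$$w_j^\circ t_j^{\theta-2}\lesssim t_j^{\nu-2}\varepsilon^{-\omega}\le\varepsilon^{-\omega}+\gamma^{\theta-D-2},\qquad w_j^\circ\gamma^{\theta-2}\lesssim\gamma^{\theta-D-2}.$$
Summing over $j$ gives the budget in (b).

With these budgets, the probability that $G$ fails or that the algorithm is halted is at most $2\varepsilon$. Since $\mathcal{E}\le1$, this adds at most $2\varepsilon$ to the expected excess risk.

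Finally, let $k=\infty$ and $\nu\ne0$. Put
$$T=\sum_{j<J}t_j^{\nu/(1+\omega)},\qquad \varepsilon_j=\frac{\varepsilon\,t_j^{\nu/(1+\omega)}}{T},\qquad w_j=\left\lceil\big(t_j^{\theta-D}/\varepsilon_j\big)^\omega\right\rceil,\qquad u=\max_jw_j .$$
There are no margin levels and every answer is correct. So $G$ may be taken to have probability one, and (5) holds at all levels, including $J$. By Lemma 9, the expected excess risk is $\lesssim\varepsilon+\sum_j\varepsilon_j=2\varepsilon$. Since $T$ is a geometric sum,
$$\mathbb{E}Z\lesssim\sum_jt_j^\nu\varepsilon_j^{-\omega}=\varepsilon^{-\omega}T^{1+\omega}\lesssim\varepsilon^{-\omega}(1+\gamma^\nu)=\varepsilon^{-\omega}+\gamma^{\theta-D}.$$
The additive term $\ell$ from the Chernoff bound is of lower order. □

### 5.2. Proof of Theorem 5

We hide islands of depth about $t$ in a plateau of height about $s$. Let $H=2^{-j}$ and $h=2^{-j'}\le H/4$, so that $s=H^\beta$ and $t=h^\beta$.

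Put $b=\lfloor H^{\theta/D-1}\rfloor\ge1$ and $R=[0,bH]^d\subseteq[0,1]^d$. Divide $R$ into $N=b^d$ *blocks* of side $H$, and note that
$$2^{-d}s^{\theta-D}\le N\le s^{\theta-D}=H^{\theta\beta-d}.$$
In each block, divide the concentric cube of side $H/2$ into $m=2^{-d}(s/t)^D$ *slots* of side $h$. We identify each slot with its center $z$.

A *configuration* marks at most one slot in each block. A block with no marked slot is *empty*. Given a configuration, define
$$g(x)=\min\Big\{\frac H8+\operatorname{dist}_\infty(x,R),\ \min_{z\text{ marked}}\Big(\|x-z\|_\infty-\frac h4\Big)\Big\},\qquad \eta=\tfrac12\operatorname{sign}(g)\min\{|g|,1\}^\beta .$$

If $\theta\beta\le1$, let $\Omega=[0,1]^d$. Otherwise, following the use of gaps in [1], remove from $[0,1]^d$ the shell $\{h/8<\|x-z\|_\infty<3h/8\}$ of *every* slot, marked or not. Let $P_X$ be uniform on $\Omega$. It does not depend on the configuration.

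For $x$ outside the block of $z$, we have $\|x-z\|_\infty-h/4\ge\operatorname{dist}_\infty(x,R)+H/4$. Thus marking $z$ changes $\eta$ only inside its own block. On every block, $|\eta|\le s/2$. The *core* $\{\|x-z\|_\infty\le h/8\}$ of a slot has mass at least $4^{-d}t^D$. On this core, $\eta\le-t/16$ if $z$ is marked, and $\eta\ge t/16$ if the block is empty.

**Lemma 10.** *For nondegenerate $\xi$, every configuration defines a member of $\mathcal{P}(\xi)$.*

*Proof.* In this proof, constants depend only on $d,\beta,\alpha$.

The function $g$ is $1$-Lipschitz, and $v\mapsto\operatorname{sign}(v)\min\{|v|,1\}^\beta$ is $\beta$-Hölder with constant $2$. So $\eta$ is $\beta$-Hölder with constant $1\le L$.

The slots cover at most half of the unit cube, so the density lies in $[1,2]$ on $\Omega$. The set $\Omega$ is a union of closed cubes of side $h/8$, and every cube of the grid of side $h$ in $[0,1]^d$ contains one of them. Let $x\in\Omega$ and $\rho\le1$. If $\rho\le2\sqrt d\,h$, then $\mathrm{B}(x,\rho)\cap\Omega$ contains a cube of side $\min\{h/8,\rho/\sqrt d\}$. Otherwise, $\mathrm{B}(x,\rho)$ contains every grid cube that meets $\mathrm{B}(x,\rho/2)$, so
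$$\lambda(\mathrm{B}(x,\rho)\cap\Omega)\ge8^{-d}\lambda\big(\mathrm{B}(x,\rho/2)\cap[0,1]^d\big).$$
In both cases the volume is at least $\rho^d$ times a constant depending only on $d$. This gives the strong density assumption for small $c_0$.

For the noise assumption, it suffices to show that $P_X(|g|\le\rho)\lesssim\rho^{\theta\beta}$ for all $\rho\le1$. There are three cases.

- If $\rho\ge H/8$, the relevant set lies in $[0,bH+\rho]^d$. Its volume is at most $(H^{\theta/D}+\rho)^d\lesssim\rho^{\theta\beta}$.
- If $h/8\le\rho<H/8$, the set lies in $N$ cubes of side $6\rho$. Its volume is $\lesssim H^{\theta\beta-d}\rho^d\le\rho^{\theta\beta}$.
- If $\rho<h/8$, the set lies in at most $N$ shells $\{|\,\|x-z\|_\infty-h/4\,|\le\rho\}$. When $\theta\beta>1$, these miss $\Omega$. When $\theta\beta\le1$, their volume is $\lesssim Nh^{d-1}\rho\le h^{\theta\beta-1}\rho\le\rho^{\theta\beta}$. □

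Now fix an algorithm, which we may assume never repeats a request. Fix one block, together with the marks in all of the other blocks. Let $\eta^0$ be the regression function when this block is empty, and $\eta^z$ when its slot $z$ is marked. Let $\mathbb{P}_0$ and $\mathbb{P}_z$ be the corresponding laws of the execution. Let $M_1$ and $M_2$ be the numbers of requests made in this block to the first and second committees.

**Lemma 11.** *There is a number $\Delta\lesssim\min\{1,(t^D+(k')^{-D/2})/s^D\}$, the same for all blocks and marks, such that*
$$\frac1m\sum_z\mathrm{TV}(\mathbb{P}_0,\mathbb{P}_z)\le\Delta\,\mathbb{E}_0M_2+\sqrt{ks^2\,\mathbb{E}_0M_1}.$$

*Proof.* Realize the second committee's answer at $i$ as $1$ if $U_i\le\psi_{k'}(\eta(X_i))$, and as $-1$ otherwise. Here the $U_i$ are independent, uniform on $[-1,1]$, and hidden from the algorithm. We include them, the pool and the algorithm's random bits in the execution.

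Let $F_z$ be the event that the algorithm queries the second committee at an index where $\eta^0$ and $\eta^z$ give different answers. Each $U_i$ is independent of everything observed before it is used, so
$$\mathbb{P}_0(F_z)\le\mathbb{E}_0\sum_i\delta_z(X_i),\qquad \delta_z=\tfrac12\big(\psi_{k'}(\eta^0)-\psi_{k'}(\eta^z)\big)\in[0,1],$$
where the sum is over the $M_2$ requests in the block.

For $k'=\infty$, the function $\delta_z$ vanishes outside the slot $z$, so $\sum_z\delta_z\le1$. For finite $k'$, wherever $\eta^z\neq\eta^0$ the minimum defining $g$ is attained by $z$. Hence (4) gives
$$\delta_z(x)\le\exp\Big(-\frac{k'}8\big(\|x-z\|_\infty-h/4\big)_+^{2\beta}\Big).$$
Let $\rho=(k')^{-1/(2\beta)}$. The number of centers within $\ell_\infty$-distance $h/4+r\rho$ of $x$ is $\lesssim(1+r\rho/h)^d$, so
$$\sum_z\delta_z(x)\lesssim\sum_{r\ge1}(1+r\rho/h)^de^{-(r-1)^{2\beta}/8}\lesssim1+(k')^{-D/2}t^{-D}.$$
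Thus $\Delta=\sup_x\frac1m\sum_z\delta_z(x)$ satisfies the stated bound, and $\frac1m\sum_z\mathbb{P}_0(F_z)\le\Delta\,\mathbb{E}_0M_2$.

Next, let $\mathbb{P}'_z$ be the law of the execution when the first committee follows $\eta^z$ and the second follows $\eta^0$. At a point of the block, the Kullback–Leibler divergence between the two laws of a raw label is at most
$$\frac{(\eta^0-\eta^z)^2}{1-(\eta^z)^2}\le2s^2 .$$
By data processing, the divergence between the two laws of the majority is at most $2ks^2$. Outside the block it is zero. The chain rule and Pinsker's inequality give $\mathrm{TV}(\mathbb{P}_0,\mathbb{P}_z')\le\sqrt{ks^2\,\mathbb{E}_0M_1}$.

The laws $\mathbb{P}_z$ and $\mathbb{P}_z'$ agree outside $F_z$. Therefore, for every event $E$,
$$\mathbb{P}_z(E)\ge\mathbb{P}_z'(E\setminus F_z)\ge\mathbb{P}_0(E)-\mathbb{P}_0(F_z)-\sqrt{ks^2\,\mathbb{E}_0M_1}.$$
Taking the supremum over $E$ and averaging over $z$ proves the lemma. □

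*Proof of Theorem 5.* Draw the configuration at random. Independently for each block, leave it empty with probability $1/2$, and otherwise mark a uniformly random slot.

Fix a block and condition on the other blocks. Let $\mathcal{E}^z$ be the excess risk incurred on the core of $z$. The optimal labels on this core are opposite under $\eta^0$ and $\eta^z$, so
$$\mathbb{E}_0\mathcal{E}^z+\mathbb{E}_z\mathcal{E}^z\ge\frac t{16}\,4^{-d}t^D\big(1-\mathrm{TV}(\mathbb{P}_0,\mathbb{P}_z)\big).$$
The cores are disjoint. Each slot is marked with probability $1/(2m)$, and the block is empty with probability $1/2\ge1/(2m)$. Hence, by Lemma 11, the conditional expected excess risk on the block is at least
$$\frac1{2m}\sum_z\big(\mathbb{E}_0\mathcal{E}^z+\mathbb{E}_z\mathcal{E}^z\big)\ge\frac{t^{1+D}}{32\cdot4^d}\Big(1-\Delta\,\mathbb{E}_0M_2-\sqrt{ks^2\,\mathbb{E}_0M_1}\Big).$$

Now average over the marks in the other blocks. Since the block is empty with probability $1/2$, the average of $\mathbb{E}_0M_i$ is at most twice the unconditional expectation of $M_i$. These unconditional expectations sum over the blocks to at most $n_i$. Summing over blocks and applying Jensen's inequality, the average excess risk is at least
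$$\frac{Nt^{1+D}}{32\cdot4^d}\left(1-\frac{2\Delta n_2}N-\sqrt{\frac{2ks^2n_1}N}\right).$$
For small enough $c$, the assumptions on $n_1$ and $n_2$ make the expression in parentheses at least $1/2$. Since $N\asymp s^{\theta-D}$, some configuration has expected excess risk $\gtrsim s^{\theta-D}t^{1+D}$. By Lemma 10, its distribution belongs to $\mathcal{P}(\xi)$. □

### 5.3. Using the Disagreement Loss

When an expert is available, one may prefer to measure error by $P_X(\hat f\ne f^\star)$. Theorems 1 and 2, and the trade-off in Theorem 3, hold for this loss as stated, once we redefine
$$\gamma=\varepsilon^{1/\theta},\qquad\omega=1,\qquad\nu=2\theta-D.$$

Indeed, (1) and the bound $w_j^\circ\le\lceil\gamma^{-D}\rceil$ remain true, and the loss enters the proofs in only three places.

- The set $\{|\eta|\le v\}$ now contributes $\lesssim v^\theta$.
- In Lemma 9, an overlooked set $W$ contributes at most $p$, which is again $p^{1/\omega}$.
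- In Theorem 5, a core contributes its mass, so the conclusion becomes $c\,s^{\theta-D}t^D$. In choices 2 and 3 of the scales, we accordingly take $t$ about $C_1(\varepsilon s^{D-\theta})^{1/D}$.

For this loss, the expert therefore requires $\tilde\Theta(\varepsilon^{-(D-\theta)/\theta}+\varepsilon^{-1})$ requests, while raw labels require $\tilde\Theta(\varepsilon^{-(2+D-\theta)/\theta})$. So when $\theta>1+D/2$, a learner whose only goal is to imitate the expert needs polynomially fewer requests from the noisy labeler than from the expert.
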